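# Asymptotically sharp bounds on the number of multipliers in nonsmooth quasiconvex multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to lower-order terms, how many real multipliers are needed to characterize the solutions of a multiobjective problem with continuous quasiconvex data on $\mathbb R^n$. The bounds concern conditions in which each function is tested separately against a common finite-dimensional multiplier. The tests are subject only to a definability requirement, which the usual subdifferentials meet. For weak efficiency under Slater's condition, with $p\ge2$ objectives and constraints in total, the number is $rn-r^2/2+O(r)$, where $r=\min\{p-1,n\}$. For efficiency in unconstrained problems with $m\ge3$ objectives, it is $(n^2+m^4)/2$, $m^2n-m^3/2$ or $mn^2/2$, up to $O(mn)$, according as $m\le\sqrt n$, $\sqrt n\le m\le n$ or $m\ge n$. For proper efficiency no finite number suffices, even for two smooth, Lipschitz, strongly quasiconvex objectives.

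**Keywords** Quasiconvex function · Multiobjective programming · Optimality conditions · Lower bounds · Message space

**Mathematics Subject Classification** 90C26 · 90C29 · 90C46 · 49J52

## 1 Introduction

This paper lies between two subjects: optimality conditions in quasiconvex multiobjective programming, and the theory of the information needed to verify an optimum. We use the second to find the limits of the first.

Kanzi and Soleimani-damaneh [9] studied problems with continuous quasiconvex objectives $f_1,\dots,f_m$ and constraints $g_1,\dots,g_q$. Suppose that the objectives are strongly quasiconvex, that Slater's condition holds, and that the feasible point $\hat x$ is not an unconstrained weak minimizer. Their Theorems 3.1 and 3.4 imply that $\hat x$ is weakly efficient exactly when

$$0\in\sum_{i=1}^m\lambda_i\partial^\star f_i(\hat x)+\sum_{j:\,g_j(\hat x)=0}\partial^Pg_j(\hat x)\quad\text{for some }\lambda\ge0,\ \lambda\ne0. \tag{1}$$

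Here $\partial^\star$ and $\partial^P$ are subdifferentials built from sublevel sets [12]. They also note that their necessary conditions apply to efficient and properly efficient solutions. Two questions follow. Can (1) be replaced by a substantially smaller condition? Can a better subdifferential characterize the two stronger solution concepts?

Many related conditions are available. Karush–Kuhn–Tucker (KKT) theorems for scalar problems have been obtained with the Greenberg–Pierskalla subdifferential [16] and with the strong subdifferential [10]. In the convex case, efficiency is characterized under data qualifications in [7] and by successive weighted sums in [4], and proper efficiency is characterized by a single weighted sum [6]. These results supply particular conditions. To rule out all conditions of a given size, a different method is needed.

Such a method comes from mathematical economics. Hurwicz [8] and Mount and Reiter [11] bounded the dimension of a message which agents must verify separately in order to confirm that an allocation is Pareto optimal. See [13] for public goods, [14] for a general theory, and [2] for a discrete problem on disjoint convex sets. Calsamiglia [3] showed that no finite dimension suffices under increasing returns. We borrow from this literature both the model and the idea of mixing the data of two problems. In the classical results preferences are monotone and the allocation is part of the message. Here the point $\hat x$ is given, and no monotonicity is assumed.

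We call a separately verified condition a *multiplier rule* (Definition 2.3), and prove the following.

- For weak efficiency under Slater's condition, the least size of a rule is $rn-r^2/2+O(r)$, where $r=\min\{m+q-1,n\}\ge1$. Thus, as $n\to\infty$, condition (1) is optimal to leading order if $m+q=o(n)$. If $m+q>n$, its size can be halved, and no more.
- For efficiency, with $q=0$ and $m\ge3$, we find the least size with a relative error $O(n^{-1/2})$, uniformly in $m$. For $m\ge n$ it is about $mn^2/2$, whereas $n(n+1)/2$ multipliers suffice for any number of convex objectives. In particular, if $m\ge3$ and $n\ge5$, no rule with one subgradient and one weight per objective characterizes efficiency.
- For proper efficiency, with $m\ge2$, there is no multiplier rule at all.

To our knowledge these bounds are new. Definitions and known tools are collected in Sect. 2, and the results are proved in Sect. 3.

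## 2 Preliminaries

We write $t^+=\max\{t,0\}$ and denote the standard basis vectors by $e_k$. For integers $n\ge0$ and $r$, put

$$\sigma(n,r):=\sum_{k=1}^r(n-k)^+ ,$$

an empty sum being zero. Then $\sigma(n,r)=rn-r(r+1)/2$ for $0\le r\le n$, and $\sigma(n,r)=\sigma(n,n)$ for $r\ge n$. Termwise comparison gives

$$\sigma(n+2,r)\le\sigma(n,r)+2\min\{r,n\}+1\qquad(r\ge0). \tag{2}$$

For $\varphi:\mathbb R^n\to\mathbb R$, let $S_{\hat x}(\varphi):=\{x:\varphi(x)\le\varphi(\hat x)\}$ and $S^s_{\hat x}(\varphi):=\{x:\varphi(x)<\varphi(\hat x)\}$. The set $\partial^P\varphi(\hat x)$ consists of the vectors $\xi$ with $\xi^T(x-\hat x)\le0$ on $S_{\hat x}(\varphi)$. The set $\partial^\star\varphi(\hat x)$ consists of the nonzero vectors satisfying this inequality on $S^s_{\hat x}(\varphi)$, except that it equals $\mathbb R^n$ at a minimizer.

**Definition 2.1** Let $x\neq y$ range over $\mathbb R^n$, and let $z$ range over the open segment $(x,y)$. The function $\varphi$ is *quasiconvex* if always $\varphi(z)\le\max\{\varphi(x),\varphi(y)\}$. It is *strongly quasiconvex*, in the sense of [9], if the inequality is always strict. It is *semistrictly quasiconvex* if the strict inequality holds whenever $\varphi(x)\ne\varphi(y)$.

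We study the problem

$$\text{(QCMOP)}:\qquad \inf\ \big(f_1(x),\dots,f_m(x)\big)\quad\text{s.t.}\quad g_j(x)\le0,\ \ j=1,\dots,q,\quad x\in\mathbb R^n,$$

with $m,n\ge1$ and $q\ge0$. Put $p:=m+q$ and $(\varphi_1,\dots,\varphi_p):=(f_1,\dots,f_m,g_1,\dots,g_q)$. Let $M_j:=\{x:g_j(x)\le0\}$, and let $M$ be the feasible set.

**Assumption A:** All functions $\varphi_i:\mathbb R^n\to\mathbb R$ are continuous and quasiconvex.

As in [9], $CQ1$ means that $g_j(\bar x)<0$ for all $j$ at some point $\bar x$.

**Definition 2.2** A point $\hat x\in M$ is

(i) *weakly efficient* if no $x\in M$ has $f_i(x)<f_i(\hat x)$ for all $i$;

(ii) *efficient* if no $x\in M$ has $f_i(x)\le f_i(\hat x)$ for all $i$, with at least one strict inequality;

(iii) *properly efficient* [6] if there is $K>0$ such that, whenever $x\in M$ and $f_i(x)<f_i(\hat x)$, some $j$ satisfies $f_i(\hat x)-f_i(x)\le K\big(f_j(x)-f_j(\hat x)\big)$.

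The set of weakly efficient points of the problem with its constraints removed is denoted by $W^F$.

A set or map is *definable* if it is described by a finite formula built from real constants, arithmetic operations, $\exp$, inequalities, logical connectives and quantifiers over real numbers. These sets form an o-minimal structure [19]. We need three consequences [18, Chapters 4 and 6].

- **(D1)** If $A\subseteq\mathbb R^a\times\mathbb R^b$ is definable, there is a definable map $s$ on its projection to $\mathbb R^a$ such that $(u,s(u))\in A$.
- **(D2)** Definable sets have a dimension, which agrees with the usual one on manifolds. It is monotone, is additive for products, and is not increased by definable maps. The dimension of a finite union is the largest dimension of its members.
- **(D3)** If $Y\neq\emptyset$ is definable, then $\dim(cl(Y)\setminus Y)<\dim Y$.

**Definition 2.3** A *test* $T$ assigns a set $T(\varphi,\hat x)\subseteq\mathbb R^N$ to each continuous quasiconvex $\varphi$ and each $\hat x$. It is *tame* if $\{(\theta,\hat x,w):w\in T(\varphi_\theta,\hat x)\}$ is definable whenever $(\theta,x)\mapsto\varphi_\theta(x)$ is a definable family of such functions.

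A *multiplier rule* consists of a definable set $Z\subseteq\mathbb R^N$ and tame tests $T_1,\dots,T_p$. Its *size* is $\dim Z$. It *holds* at $\hat x$ if

$$\exists\,w\in Z:\qquad w\in T_i(\varphi_i,\hat x),\quad i=1,\dots,p .$$

It *characterizes* a solution concept on a class of problems if, for every problem of the class, the feasible points at which it holds are exactly the solutions.

Any test written as a formula of the above kind, with an extra symbol for $\varphi$, is tame: substitute for this symbol the formula defining $\varphi_\theta$. This covers the Greenberg–Pierskalla, Penot, star, Plastria, Gutiérrez, Clarke and Mordukhovich subdifferentials, and derivatives of any fixed order. A test may use the global behaviour of its function. Discrete data with finitely many values can be included in $w$ without changing the size.

**Example 1** Condition (1) is a multiplier rule. Absorb the positive weights into the subgradients, and record which functions occur. By Carathéodory's theorem for cones, at most $r+1$ subgradients are needed, one of them belonging to an objective, where $r=\min\{p-1,n\}$. Their sum is zero, so (1) can be written as a rule of size $rn$.

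**Remark 1** Some restriction such as tameness is unavoidable, since otherwise a single real number could encode all the data. Our bounds do not concern conditions with infinite sequences of multipliers [17], or conditions involving an object built from several functions at once, such as the normal cone to $M$.

We also need a form of the Dubovitskii–Milyutin separation theorem [5].

**Lemma 2.1** *Let $O_1,\dots,O_k$ be nonempty open convex subsets of a finite-dimensional space $L$, with empty intersection. Then there are $r\ge1$, distinct indices $i_0,\dots,i_r$ and affine functions $\alpha_0,\dots,\alpha_r$ on $L$ such that $\alpha_a<0$ on $O_{i_a}$, $\sum_a\alpha_a=0$, and $\alpha_1,\dots,\alpha_r$ are linearly independent.*

*Proof* Separate $\prod_iO_i$ from the diagonal of $L^k$. This gives linear forms $\xi_i$, not all zero, with $\sum_i\xi_i=0$ and $\sum_i\sup_{O_i}\xi_i\le0$. Choose $c_i\ge\sup_{O_i}\xi_i$ with $\sum_ic_i=0$. The functions $\xi_i-c_i$ sum to zero, and each nonzero one is negative on the open set $O_i$.

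Among the nonzero ones, take a minimal subfamily admitting a linear relation with positive coefficients, and rescale it to have sum zero. Every linear relation in this subfamily is a multiple of that one. Otherwise, a combination of the two would be a nonzero nonnegative relation with smaller support. □

## 3 Main results

We begin with two tools for lower bounds and one for upper bounds. A *mixture* of problems with data $(\varphi_i)$ and $(\varphi_i')$ is a problem whose $i$th function is either $\varphi_i$ or $\varphi_i'$, for each $i$. The first lemma is an approximate version of the mixing argument of [8,11].

**Lemma 3.1** *Let $P_{\theta,\varepsilon}$, with $\theta\in[0,\delta]^D$ and $\varepsilon\in(0,\delta)$, be a definable family of problems, for each of which a given multiplier rule holds at $0$. Suppose there is a constant $C$ such that $\|\theta-\theta'\|_\infty\le C\varepsilon$ whenever the rule holds at $0$ for all mixtures of $P_{\theta,\varepsilon}$ and $P_{\theta',\varepsilon}$. Then the rule has size at least $D$.*

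*Proof* Let $A$ be the set of triples $(\varepsilon,w,\theta)$ such that $w\in Z$ passes all tests for $P_{\theta,\varepsilon}$ at $0$. By tameness, $A$ is definable. Choose a definable selection $s(\varepsilon,w)$ by (D1), and let $Y$ be the set of all pairs $(\varepsilon,s(\varepsilon,w))$. By (D2), $\dim Y\le\dim Z+1$.

Given $\theta$ and $\varepsilon$, take $w$ with $(\varepsilon,w,\theta)\in A$, and put $\theta'=s(\varepsilon,w)$. Each test involves one function only, so $w$ passes all tests for every mixture of $P_{\theta,\varepsilon}$ and $P_{\theta',\varepsilon}$. Hence $\|\theta-\theta'\|_\infty\le C\varepsilon$. Letting $\varepsilon\downarrow0$, we obtain $\{0\}\times[0,\delta]^D\subseteq cl(Y)\setminus Y$. Now (D3) gives $D<\dim Z+1$. □

Let $1\le r\le\ell$ and $\varepsilon\in(0,1)$. Let $\theta\in[0,1]^{\sigma(\ell,r)}$ have coordinates $\theta_{kj}$, where $1\le k\le r$ and $k<j\le\ell$. In $\mathbb R^\ell$, put $u_k:=e_k+\sum_{j>k}\theta_{kj}e_j$ and

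$$\eta_1:=u_1,\qquad \eta_a:=u_1+\varepsilon^{a-1}u_a\ \ (2\le a\le r),\qquad \eta_0:=-\sum_{a=1}^r\eta_a . \tag{3}$$

The only linear relations among $\eta_0,\dots,\eta_r$ are the multiples of $\sum_a\eta_a=0$. Below, a prime indicates that $\theta$ is replaced by $\theta'$, with the same $\varepsilon$.

**Lemma 3.2** *If $0\in conv\big(\{\eta_a'\}\cup\{\eta_b:b\ne a\}\big)$ for each $a=0,\dots,r$, then $\|\theta-\theta'\|_\infty\le2r^2\varepsilon$.*

*Proof* Any $r$ of the vectors $\eta_b$ are independent, so the hypothesis gives

$$\eta_a'=-\sum_{b=0}^rP_{ab}\eta_b,\qquad P_{ab}\ge0,\quad P_{aa}=0 .$$

Summation over $a$ shows that all column sums $\sum_aP_{ab}$ have the same value $c$.

The vectors $u_k'$ lie in $V:=\operatorname{span}\{u_1,\dots,u_r\}$. Comparing the first $k$ coordinates, we get

$$u_k'=u_k+\sum_{k<j\le r}c_{kj}u_j \tag{4}$$

for some numbers $c_{kj}$. Therefore the linear map $R:V\to V$ with $Ru_k=u_k'$ has trace $r$. On the other hand,

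$$R\eta_a=\eta_a'=\sum_{b=1}^r(P_{a0}-P_{ab})\eta_b .$$

In the basis $\eta_1,\dots,\eta_r$, the trace is $\sum_{a\ge1}P_{a0}=c$. Thus $c=r$, and $0\le P_{ab}\le r$ for all $a,b$.

For $j\ge2$, the coefficient of $u_j$ in $R\eta_a$ is $\varepsilon^{j-1}(P_{a0}-P_{aj})$, which has modulus at most $r\varepsilon^{j-1}$. The vector $\varepsilon^{k-1}u_k$ equals $\eta_1$ if $k=1$, and $\eta_k-\eta_1$ otherwise. Hence $|c_{kj}|\le2r\varepsilon^{j-k}\le2r\varepsilon$ for $j>k$. Since $\|u_j\|_\infty\le1$, the claim follows from (4). □

The next lemma stores $r+1$ vectors with sum zero in a triangular matrix and finitely many further choices.

**Lemma 3.3** *For each $r\ge1$ there is a finite collection $\mathcal B_r$ of tuples $(\Omega_0,\dots,\Omega_r)$ of balls in $\mathbb R^r$ with the following properties.*

(i) *If $\tau_a\in\Omega_a$ and $\tau_a^Ty\le0$ for all $a$, then $y=0$.*

(ii) *If $\xi_0,\dots,\xi_r\in\mathbb R^N$ sum to zero and $r\le N$, then $\xi_a\in B\Omega_a$ for all $a$, for some tuple in $\mathcal B_r$ and some $N\times r$ matrix $B$ with zeros above the diagonal.*

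*Proof* Put $s_a=e_a$ for $a\ge1$, and $s_0=-\sum_{a\ge1}e_a$. By compactness, there is $\gamma>0$ with $\max_as_a^Ty\ge2\gamma\|y\|$ for all $y$. Choose finitely many orthogonal matrices $Q_\nu$ such that every orthogonal $Q$ satisfies $\max_a\|Qs_a-Q_\nu s_a\|<\gamma$ for some $\nu$. The tuples of open balls with centres $Q_\nu s_a$ and radius $\gamma$ satisfy (i).

For (ii), let $A$ have columns $\xi_1,\dots,\xi_r$. The QR factorization of $A^T$ gives $A=BQ$, with $Q$ orthogonal and $B$ of the required shape. Then $\xi_a=As_a=B(Qs_a)$ for all $a$. □

Let $L\subseteq\mathbb R^n$ be a subspace of dimension $\ell$. As a basis of the linear forms on $L$, take the lexicographically first $\ell$ coordinate functions which are independent on $L$. Adding the constant $1$ gives a basis of the affine functions. We thus identify these two spaces with $\mathbb R^N$, where $N=\ell$ or $N=\ell+1$.

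**Definition 3.1** A linear (resp. affine) *packet* on $L$ consists of an integer $1\le r\le\min\{p-1,N\}$, labels $i_0,\dots,i_r\in\{1,\dots,p\}$, a tuple in $\mathcal B_r$, and an $N\times r$ matrix $B$ of rank $r$ with zeros above the diagonal. Its $a$th *cell* is the set $B\Omega_a$ of linear (resp. affine) functions on $L$.

A packet has $\sigma(N+1,r)$ real parameters. Lemma 3.3 yields two properties.

- **(P1)** If $\alpha_a$ belongs to the $a$th cell and $\alpha_a(x)\le0$ for all $a$, then all columns of $B$, and hence all $\alpha_a$, vanish at $x$.
- **(P2)** If $\alpha_0+\dots+\alpha_r=0$, where $1\le r\le p-1$ and $\alpha_1,\dots,\alpha_r$ are independent, then these functions belong to the respective cells of a packet with any prescribed labels.

For (P1), apply Lemma 3.3(i) to the vector $y$ of the values at $x$ of the columns of $B$.

We can now answer the first question.

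**Theorem 3.1** *(Weak efficiency) Let $p=m+q\ge2$ and $r=\min\{p-1,n\}$.*

(i) *Every multiplier rule characterizing weak efficiency under Assumption A and $CQ1$ has size at least $rn-r(r+1)/2$. This remains true if the rule need only be correct for $C^\infty$, Lipschitz, strictly convex data and, when $q\ge1$, only at points $\hat x\notin W^F$.*

(ii) *Some rule of size at most $rn-r(r+1)/2+2r+1$ characterizes weak efficiency under Assumption A and $CQ1$.*

*Proof* (i) Use (3) with $\ell=n$. Choose a surjection $\pi:\{1,\dots,p\}\to\{0,\dots,r\}$ which takes the indices of objectives and those of constraints to disjoint sets. Define $P_{\theta,\varepsilon}$ by

$$\varphi_i(x):=\eta_{\pi(i)}^Tx+\sqrt{1+\|x\|^2}-1 .$$

These functions have the stated regularity and vanish at $0$. At each $x\neq0$ one of them is positive, because $\sum_a\eta_a=0$. So $0$ is weakly efficient. If $q\ge1$, the vectors $\eta_a$ used by the constraints are independent, and so are those used by the objectives. Each group then has a common descent direction, which gives $CQ1$ and $0\notin W^F$. Hence the rule holds at $0$.

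Consider the mixture which replaces $\eta_a$ by $\eta_a'$ for one value of $a$. If $0$ is not in the convex hull of the resulting vectors, they all have negative inner product with some $d$. All functions of the mixture are then negative at $td$ for small $t>0$. Such a mixture satisfies $CQ1$ and $0\notin W^F$, and $0$ is not weakly efficient, so the rule fails for it. Lemmas 3.2 and 3.1 now show that the size is at least $\sigma(n,r)$.

(ii) Put $O_i:=S^s_{\hat x}(f_i)$ for $i\le m$, and $O_{m+j}:=int(M_j)$. By $CQ1$ and convexity, $\bigcap_jO_{m+j}$ is dense in $M$. Thus $\hat x\in M$ is weakly efficient if and only if $\bigcap_{i=1}^pO_i=\emptyset$.

By Lemma 2.1, (P2) and (P1), this is equivalent to the following: either some $O_i$ is empty, or there is an affine packet on $\mathbb R^n$ whose $a$th cell contains a function negative on $O_{i_a}$, for every $a$. Take the index of the empty set, or the packet, as the multiplier. Each requirement is a formula involving one function. The size is at most $\sigma(n+2,p-1)$, and (2) completes the proof. □

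We record three comments on Theorem 3.1.

(1) For $q\ge1$, part (i) applies under the exact hypotheses of [9, Theorem 3.1]. For $n\geq2$, the size $rn$ in Example 1 exceeds the least possible size by a factor of at most $2n/(2n-r-1)$.

(2) If $p>n$, part (ii) reduces this size from $n^2$ to $n^2/2+O(n)$. It needs neither strong quasiconvexity nor $\hat x\notin W^F$.

(3) If $r=n$, then $0$ is interior to the convex hull of the vectors (3). For fixed $\varepsilon$, sufficiently close problems of the family can therefore be mixed without destroying weak efficiency. This is why the limit $\varepsilon\downarrow0$ is needed.

We turn to efficiency. A quasiconvex function can be constant near $\hat x$ and decrease only far from it. The next construction uses this to place a separate copy of (3) at a different location for each objective.

**Theorem 3.2** *(Lower bound for efficiency) Let $q=0$ and $m,n\ge2$. Every multiplier rule characterizing efficiency for continuous piecewise linear quasiconvex objectives has size at least $m\,\sigma(n,m-1)$. For $m\ge n$ this equals $mn(n-1)/2$.*

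*Proof* Let $r=\min\{m-1,n\}$. Fix distinct unit vectors $z_1,\dots,z_m$ and orthogonal matrices $Q_j$ with $Q_je_1=z_j$. Put $z_0=0$. For $\theta=(\theta^1,\dots,\theta^m)$ with $\theta^j\in[0,\delta]^{\sigma(n,r)}$, and for $\varepsilon\in(0,\delta)$, define

$$\alpha_{j,a}(x):=\big(Q_j\eta_a(\theta^j,\varepsilon)\big)^T(x-z_j),\qquad j=1,\dots,m,\quad a=0,\dots,r .$$

For $a\ge1$, this function tends to $z_j^Tx-1$ as $(\theta^j,\varepsilon)\to0$. The limit is negative at every $z_i$ with $i\ne j$. We can therefore fix $\delta,\rho\in(0,1)$ such that the cubes $N_i:=\{x:\|x-z_i\|_\infty\le\rho\}$, $0\le i\le m$, are disjoint and, for all parameter values,

$$\alpha_{j,a}<0\ \text{ on }N_i\qquad(a\ge1,\ i\ne j). \tag{5}$$

Reading the first index of $\alpha$ modulo $m$, put

$$h_i(x):=\max_{1\le a\le r}\big(\alpha_{i-a,a}(x)\big)^++\min\Big\{0,\ \max\big\{\alpha_{i,0}(x),\ \|x-z_i\|_\infty-\rho\big\}\Big\} \tag{6}$$

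for $i=1,\dots,m$. The second term vanishes outside $N_i$. The first vanishes on $N_i$, by (5) and $r<m$. Hence, for $c\ge0$, the set $\{h_i\le c\}$ is a sublevel set of the first term. For $c<0$, it is a sublevel set of the inner maximum in the second term. Both are convex, so $h_i$ is quasiconvex. Moreover, $h_i=0$ on $N_0$, and

$$\{h_i\le0\}=\bigcap_{a=1}^r\{\alpha_{i-a,a}\le0\},\qquad \{h_i<0\}=int(N_i)\cap\{\alpha_{i,0}<0\}. \tag{7}$$

Let $P_{\theta,\varepsilon}$ have objectives $h_1,\dots,h_m$. Suppose that all $h_i(x)\le0$ and some $h_j(x)<0$. By (7), $\alpha_{j,0}(x)<0$ and $\alpha_{j,a}(x)\le0$ for $a\ge1$. This contradicts $\sum_a\alpha_{j,a}=0$. So $0$ is efficient.

Now suppose that $0$ is efficient for all mixtures of $P_{\theta,\varepsilon}$ and $P_{\theta',\varepsilon}$. Fix $j$ and $a\in\{0,\dots,r\}$, and replace only the objective with index $j+a$ modulo $m$. Among $\alpha_{j,0},\dots,\alpha_{j,r}$, this changes only $\alpha_{j,a}$.

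If the resulting $r+1$ gradients did not contain $0$ in their convex hull, all these affine functions would be negative at some point $z_j+td\in int(N_j)$. By (5) and (7), every objective of the mixture would be nonpositive there, and the $j$th would be negative. This contradicts efficiency.

Thus Lemma 3.2 applies to each pair $\theta^j,\theta'^j$ and gives $\|\theta-\theta'\|_\infty\le2r^2\varepsilon$. Lemma 3.1, with $D=m\,\sigma(n,r)$, completes the proof. □

**Corollary 3.1** *Let $q=0$, $m\ge3$ and $n\ge5$. Let $\partial$ be any tame test with values in the subsets of $\mathbb R^n$, and let $Z\subseteq\mathbb R^m\times(\mathbb R^n)^m$ be definable. Then the condition*

$$\exists\,(\lambda,\xi_1,\dots,\xi_m)\in Z:\qquad\xi_i\in\partial f_i(\hat x),\quad i=1,\dots,m,$$

*does not characterize efficiency, even for continuous piecewise linear quasiconvex objectives.*

*Proof* The size of this rule is at most $m(n+1)<m(2n-3)\le m\,\sigma(n,m-1)$. □

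The next theorem gives a condition which does characterize efficiency. Its first part is a facial reduction in the sense of Borwein and Wolkowicz [1]. Its second part treats the objectives one at a time. We translate $\hat x$ to $0$ and write $C_i:=S_0(f_i)$ and $U_i:=S_0^s(f_i)$.

**Theorem 3.3** *(Characterization of efficiency) Let $q=0$ and $m\ge2$, and let Assumption A hold. The point $0$ is efficient if and only if there are subspaces $\mathbb R^n=L_0\supsetneq\dots\supsetneq L_s=L$, $s\ge0$, with the following properties.*

(a) *For $1\le k\le s$, the space $L_k$ is the common kernel of the columns of a linear packet on $L_{k-1}$ whose $a$th cell contains a form nonpositive on $C_{i_a}\cap L_{k-1}$, for every $a$.*

(b) *For each $j$, either $U_j\cap L=\emptyset$, or there is an affine packet on $L$ with $i_0=j$ whose zeroth cell contains a function negative on $U_j\cap L$ and whose $a$th cell, for each $a\ge1$, contains a function nonpositive on $C_{i_a}\cap L$.*

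*This condition is a multiplier rule of size at most*

$$\max_{0\le\ell\le n}\big\{\sigma(n+1,n-\ell)+m\,\sigma(\ell+2,m-1)\big\}. \tag{8}$$

*If the objectives are also semistrictly quasiconvex, for instance convex or strongly quasiconvex, the second alternative in* (b) *can be omitted. The size is then at most $n(n+1)/2$.*

*Proof* Put $K:=\bigcap_iC_i$. Efficiency means that $K\cap U_j=\emptyset$ for all $j$. If (a) holds, then (P1) and induction give $K\subseteq L$. By (b) and (P1), no point of $K$ lies in any $U_j$. This proves sufficiency.

Conversely, let $0$ be efficient. Suppose that $L_{k-1}\supseteq K$ has been constructed and that $K$ has empty interior in it. If some $C_i\cap L_{k-1}$ has empty interior in $L_{k-1}$, it lies in the kernel of a nonzero linear form $\alpha$. Apply (P2) to $\alpha,-\alpha$, with both labels equal to $i$.

Otherwise, apply Lemma 2.1 to the interiors of the sets $C_i\cap L_{k-1}$ in $L_{k-1}$. The resulting functions $\alpha_a$ are nonpositive on $C_{i_a}\cap L_{k-1}$. Their values at $0$ are nonpositive and sum to zero, so the functions are linear, and (P2) applies again. In both cases we obtain a smaller subspace $L_k\supseteq K$ satisfying (a). The process ends with a subspace $L$ in which $K$ has an interior point $z$.

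If $U_j\cap L\ne\emptyset$, apply Lemma 2.1 to this set and to the interiors in $L$ of $C_i\cap L$, $i\ne j$. Their intersection lies in $K\cap U_j$ and is therefore empty. The index $j$ must be selected, since otherwise all $\alpha_a(z)$ would be negative. Any $r$ of the selected $r+1$ functions are independent, so we may number them with $i_0=j$. Now (P2) gives (b).

The multiplier consists of the packets and of the choice of alternatives in (b). It determines the subspaces and their bases semialgebraically, and each requirement is a formula involving one objective. Let $d_k=\dim L_k$ and $\ell=d_s$. The $k$th packet in (a) has $\sum_{d=d_k+1}^{d_{k-1}}d$ parameters, so these packets have $\sum_{d=\ell+1}^nd=\sigma(n+1,n-\ell)$ in total. Each packet in (b) has at most $\sigma(\ell+2,m-1)$. This gives (8).

Finally, let $f_j$ be semistrictly quasiconvex. By efficiency, $f_j(z)=f_j(0)$. If $y\in U_j\cap L$, then $z+t(y-z)\in K\cap U_j$ for small $t>0$, which is impossible. So $U_j\cap L=\emptyset$, and only the packets in (a) are needed. □

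This characterization is asymptotically optimal. Let $\kappa(m,n)$ be the least size of a multiplier rule characterizing efficiency under Assumption A with $q=0$. Put

$$\Phi(m,n):=\begin{cases}(n^2+m^4-m^3)/2,& m\le\sqrt n,\\ m^2n-m^3/2,&\sqrt n\le m\le n,\\ mn^2/2,& m\ge n.\end{cases}$$

**Theorem 3.4** *(Number of multipliers for efficiency) For all $m\ge3$ and $n\ge2$,*

$$\Phi(m,n)-7mn\ \le\ \kappa(m,n)\ \le\ \Phi(m,n)+3mn .$$

*In particular, $|\kappa(m,n)/\Phi(m,n)-1|\le14/\sqrt n$.*

*Proof* For integers $0\le\ell\le n$ and real $t\in[0,n]$, define

$$b(\ell):=\sigma(n,n-\ell)+m\,\sigma(\ell,m-1),\qquad G(t):=\frac{n^2-t^2}2+m\int_0^m(t-u)^+\,du .$$

We have $\sigma(n,n-\ell)=(n^2-\ell^2)/2-(n-\ell)/2$. At $t=\ell$, the integral lies between $\sigma(\ell,m-1)$ and $\sigma(\ell,m-1)+\ell$. Therefore

$$G(\ell)-mn\le b(\ell)\le G(\ell). \tag{9}$$

Since $G'(t)=m\min\{t,m\}-t$, the maximum of $G$ is attained at $\min\{n,m^2\}$ and equals $\Phi(m,n)$. By (2), the expression in (8) exceeds $b(\ell)$ by at most $n-\ell+m(2\ell+1)\le3mn$. This proves the upper bound.

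If $n\le m^2$, the lower bound follows from Theorem 3.2 and (9) with $\ell=n$. So assume $\ell:=m^2<n$, and put $s:=n-\ell$. We claim that

$$\kappa(m,n)\ge\sigma(n,s)+(m-3)\,\sigma(\ell,m-4). \tag{10}$$

We combine (6) with nested squares, a device familiar from examples requiring many facial reduction steps [15]. On $\mathbb R^s$, define convex functions by

$$H_{s+1}:=0,\qquad H_k(t):=t_k+\big(H_{k+1}(t)^+\big)^2,\qquad H:=H_1 .$$

Let $t_k$ be the first nonzero coordinate of $t\ne0$. For $\tau>0$, we have $H(\tau t)\le0$ if and only if $H_k(\tau t)\le0$. Also $\tau t_k\le H_k(\tau t)=\tau t_k+O(\tau^2)$. Hence

$$t_k>0\ \Rightarrow\ H(t)>0,\qquad t_k<0\ \Rightarrow\ H(\tau t)\le0\ \text{ for small }\tau>0. \tag{11}$$

Let $h_1,\dots,h_{m-3}$ be the functions (6), constructed for $m-3$ objectives on $\mathbb R^\ell$, with parameters $\theta,\varepsilon$ and constant $\delta$. If $m\le4$, use instead $m-3$ zero functions, no parameter $\theta$, and $\delta=1/2$. In either case $\theta$ has $(m-3)\sigma(\ell,m-4)$ coordinates.

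For $\omega\in[0,\delta]^{\sigma(n,s)}$, put $\mu_k(x):=x_k+\sum_{j>k}\omega_{kj}x_j$ for $k=1,\dots,s$, and $\mu:=(\mu_1,\dots,\mu_s)$. Writing $y$ for the last $\ell$ coordinates of $x$, define

$$f_1(x):=H(\mu(x)),\quad f_2(x):=H(-\mu(x)),\quad f_3(x):=\mu_s(x),\quad f_{3+i}(x):=h_i(y).$$

All objectives vanish at $0$. If they are all nonpositive at $x$, then $\mu(x)=0$ by (11), and all $h_i(y)=0$ by the proof of Theorem 3.2. So $0$ is efficient.

Suppose that $0$ is efficient for all mixtures of the problems with parameters $(\omega,\theta,\varepsilon)$ and $(\omega',\theta',\varepsilon)$. We first show that $\omega=\omega'$. If not, let $k$ be the first index with $\mu_k\ne\mu_k'$. The subspace $\{\mu_1=\dots=\mu_{k-1}=0\}$ has coordinates $x_k,\dots,x_n$. On it, $\mu_k$ and $\mu_k'$ are independent and $\mu_s\ne0$. So it contains a vector $d$ with $\mu_k(d)\mu_k'(d)<0$ and $\mu_s(d)\ne0$. Changing the sign of $d$ if necessary, we may assume $\mu_s(d)<0$.

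If $\mu_k(d)<0$, replace $f_2$ by $f_2'$. Otherwise, replace $f_1$ by $f_1'$. By (11), the first two objectives of this mixture are nonpositive at $\tau d$ for small $\tau>0$. The third is negative there, and the others vanish near $0$. This contradicts efficiency, so $\omega=\omega'$.

Every $y\in\mathbb R^\ell$ extends to a point $x$ with $\mu(x)=0$, at which the first three objectives vanish. Hence $0$ is efficient for all mixtures of $(h_i)$ and $(h_i')$. The proof of Theorem 3.2 gives $\|\theta-\theta'\|_\infty\le2\ell^2\varepsilon$. Lemma 3.1, applied to the parameter $(\omega,\theta)$, proves (10).

The right side of (10) falls short of $b(\ell)$ by

$$3\sigma(\ell,m-1)+(m-3)\big(\sigma(\ell,m-1)-\sigma(\ell,m-4)\big)\le6mn .$$

Together with (9), this gives the lower bound. The last assertion follows because $\Phi(m,n)\ge mn\sqrt n/2$ in each of the three ranges. □

**Remark 2** For fixed $n\ge2$, Theorem 3.2 shows that $\kappa(m,n)\to\infty$ as $m\to\infty$. For convex objectives, Theorem 3.3 gives a bound independent of $m$. The difference is not caused by a failure of a Slater-type condition: in (6), the point $0$ is interior to every sublevel set $S_0(h_i)$. It comes from the regions on which a quasiconvex function is constant without being minimal.

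It remains to consider proper efficiency. For convex objectives and $q=0$, Geoffrion's theorem [6] and the sum rule for the convex subdifferential characterize it by $0\in\sum_i\lambda_i\partial f_i(\hat x)$ with all $\lambda_i>0$. In [9, Remark 2], weighted sums are set aside because they need not be quasiconvex. The next theorem shows that, for proper efficiency, no multiplier rule can take their place.

**Theorem 3.5** *(No rule for proper efficiency) Let $q=0$, $m\ge2$ and $n\ge1$. No multiplier rule, of any size, characterizes proper efficiency for $C^\infty$, Lipschitz, strongly quasiconvex objectives.*

*Proof* Fix $D\ge1$. For $\theta\in[0,1]^D$, put $\psi_\theta(0):=0$ and

$$\psi_\theta(t):=\operatorname{sign}(t)\exp\Big(-\sum_{k=1}^D(1+\theta_k)|t|^{-k}\Big),\qquad t\ne0 .$$

This is a definable family of odd, strictly increasing $C^\infty$ functions, each with bounded derivative. Let $c(x):=(1+x_2^2+\dots+x_n^2)^{1/2}-1$, and define

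$$f_1(x):=\psi_\theta\big(c(x)+x_1\big),\qquad f_2(x)=\dots=f_m(x):=\psi_\theta\big(c(x)-x_1\big).$$

On every line, each of the functions $c(x)\pm x_1$ is strictly convex or strictly monotone. So the objectives are strongly quasiconvex. They are also $C^\infty$ and Lipschitz, and they vanish at $0$. Since $c\ge0$, we have $f_1+f_2\ge0$. Thus $0$ is properly efficient, with $K=1$.

Let $\theta'\ne\theta$. Consider the mixture which takes $f_1$ from $\theta$ and the other objectives from $\theta'$. At $\pm te_1$, $t>0$, its values are

$$\pm\big(\psi_\theta(t),-\psi_{\theta'}(t),\dots,-\psi_{\theta'}(t)\big).$$

Proper efficiency of $0$ would require both $\psi_\theta(t)/\psi_{\theta'}(t)$ and its reciprocal to be bounded. However,

$$\log\frac{\psi_\theta(t)}{\psi_{\theta'}(t)}=\sum_{k=1}^D(\theta_k'-\theta_k)t^{-k}$$

is unbounded as $t\downarrow0$. Lemma 3.1 therefore applies, with a family independent of $\varepsilon$, and any characterizing rule has size at least $D$. Since $D$ is arbitrary, no such rule exists. □

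The lower bounds for efficiency and proper efficiency persist under Assumption A and $CQ1$ for any $q$, since one may take $g_j\equiv-1$. The exact values within the additive gaps of Theorems 3.1 and 3.4 are not determined here.
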